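\documentclass[11pt]{article}
\usepackage{booktabs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Om}{\Omega}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}

\begin{document}

\title{Growth of Residual Correlations in Orthogonal Matching Pursuit
\thanks{Keywords: Compressed sensing, restricted isometry property,
orthogonal matching pursuit, stopping rule, Hardy's inequality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orthogonal matching pursuit (OMP) is often stopped as soon as every
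column has a small correlation with the residual. These correlations
can become large again in later iterations, and we ask how large. We
show that, for restricted isometry constant $\delta$, the worst growth
over $N$ iterations has exact order $N^{(1-\sqrt{1-\delta})/2}$. The
estimates used so far give $\sqrt N$. For random matrices the largest
correlation is almost monotone, for all data at once. As a consequence,
we find the sharp order of the residual correlations under $l_\infty$
bounded noise.
\end{abstract}

\section{Introduction}
In compressed sensing one observes
\begin{equation}\label{model}
\y=A\x+\z,
\end{equation}
where $A$ is a real $m\times n$ matrix, $\z$ is noise, and $\x$ is
\emph{$K$-sparse}, that is, it has at most $K$ nonzero entries. The
columns $A_j$ of $A$ will always be unit vectors. Orthogonal matching
pursuit (OMP) \cite{PRK,T} repeatedly selects a column of largest
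correlation with the residual and refits $\y$ by least squares. Write
$\rr_k$ for the residual after $k$ selections, and put
$$
\lambda_k=\|A^*\rr_k\|_\infty .
$$
Shen and Li \cite{SL} list three ways to stop the algorithm.
\begin{itemize}
\item[(1)] Stop when $k$ reaches a prescribed value.
\item[(2)] For $l_2$ bounded noise, stop when $\|\rr_k\|_2\le\varepsilon$.
\item[(3)] For $l_\infty$ bounded noise, stop when $\lambda_k\le\varepsilon$.
\end{itemize}
They give the same reason for the last two rules, namely that no column
has much left to explain. Yet the two rules differ in a basic way. The
norm $\|\rr_k\|_2$ never increases, so rule (2), once met, stays met.
The number $\lambda_k$ can increase, because removing some columns can
uncover another one. This paper answers the following question.
\emph{If rule (3) is met now, how large can the correlations be $N$
iterations later?}

We measure the quality of $A$ by its \emph{restricted isometry
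constant} $\delta_s$ \cite{CT}, the least number for which
\begin{equation}\label{RIP}
(1-\delta_s)\|\vv\|_2^2\le\|A\vv\|_2^2\le(1+\delta_s)\|\vv\|_2^2
\quad\text{for all $s$-sparse }\vv .
\end{equation}
A bound on $\delta_s$ is called a restricted isometry property (RIP).
The \emph{coherence} of $A$ is
$\mu(A)=\max_{i\ne j}|\langle A_i,A_j\rangle|$.

Without noise, OMP recovers $\x$ in $K$ iterations if
$\mu(A)<1/(2K-1)$ \cite{T}. Davenport and Wakin \cite{DW} gave a
condition on $\delta_{K+1}$, and Mo \cite{Mo} found its sharp form
$\delta_{K+1}<1/\sqrt{K+1}$. Zhang \cite{Z} showed that a restricted
isometry constant independent of $K$ suffices if $O(K)$ iterations are
allowed. His theorem also bounds the $l_2$ norm of the residual in the
presence of noise.

For noise with $\|A^*\z\|_\infty\le B_\infty$, rule (3) was analyzed
by Cai and Wang \cite{CW} under a coherence condition, and by Shen and
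Li \cite{SL} under the RIP. Wen, Zhou, Wang, Tang and Mo \cite{W}
pointed out that $\lambda_K$ can exceed $B_\infty$ even after the
support has been found, and they enlarged the stopping level by a
factor of order $\sqrt K$. Makurin, Malykhin, Ryutin and Temlyakov
\cite{MMRT} have recently used the same norm and the same rule for
coherent dictionaries. The projection estimate used in \cite{CW,SL,W},
applied to $\rr_k$, gives
\begin{equation}\label{old}
\lambda_{k+N}\le\Big(1+\sqrt{\frac{N}{1-\delta}}\Big)\lambda_k
\qquad\text{if }\delta_{k+N+1}\le\delta .
\end{equation}
This estimate ignores how the $N$ columns were chosen, and for an
arbitrary choice the order $\sqrt N$ is correct. To see this, take $N$
orthonormal columns and one more column that has inner product
$-\delta/\sqrt N$ with each of them. If all correlations equal $1$,
projecting out the first $N$ columns raises the last correlation to
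$1+\delta\sqrt N$.

We show that the greedy choice changes the exponent. For $0<\delta<1$ put
\begin{equation}\label{alpha}
\alpha=\frac{1-\sqrt{1-\delta}}{2},\qquad
\Pi_N=\prod_{s=1}^N\Big(1+\frac{\alpha}{s}\Big).
\end{equation}
Then $(N+1)^\alpha\le\Pi_N\le(eN)^\alpha$. Our main result is
\begin{equation}\label{mainresult}
\Pi_N\ \le\ \sup\frac{\lambda_{k+N}}{\lambda_k}\ \le\
\sqrt{\frac{1+\delta}{1-\delta}}\;\Pi_N ,
\end{equation}
where the supremum runs over all $A$ with $\delta_{k+N+1}\le\delta$
and all $\y$ with $\lambda_k>0$. This determines the exponent for every
$\delta$, though not the exact constant. For example, $\delta=1/3$
gives $\alpha=0.0917\ldots$ in place of $1/2$. In the range
$\delta\le1/\sqrt K$, $K\ge2$, which covers the hypotheses of
\cite{SL,W}, the worst growth over $K$ iterations is
$1+\frac{\delta}{4}\ln K+O(\delta)$. The ratio in (\ref{mainresult})
is an analogue of Wilkinson's growth factor for Gaussian elimination
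with pivoting \cite{Wi}. We know of no earlier study of it for OMP.

Section \ref{pre} contains the notation and two basic inequalities.
Section \ref{growth} proves (\ref{mainresult}) and a companion result
for the $l_2$ norm. Section \ref{random} shows that for random matrices
the growth during the first $M$ iterations is at most
$1+O(\sqrt{M\ln n/m})$. Section \ref{noise} applies these results to
the model (\ref{model}).

\section{Preliminaries}\label{pre}
For a set $T$ of indices, $A_T$ is the submatrix formed by the
corresponding columns. The spectral norm of a matrix is written
$\|\cdot\|$. The algorithm is stated in Table \ref{t}. We let it run
without a stopping rule, and ties may be broken in any way.

\begin{table}[ht]
\caption{Orthogonal Matching Pursuit}\label{t}
\centering
\begin{tabular}{l}
\toprule
\textbf{Input}: $A$, $\y$\\
\midrule
\textbf{Start}: $\Om_0=\emptyset$, $P_0=0$, $\rr_0=\y$\\
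\textbf{for} $k=0,1,\ldots,n-1$\\
\quad choose $j_k\notin\Om_k$ with $|\langle A_{j_k},\rr_k\rangle|=\lambda_k$\\
\quad $\Om_{k+1}=\Om_k\cup\{j_k\}$\\
\quad $P_{k+1}=$ orthogonal projection onto the range of $A_{\Om_{k+1}}$\\
\quad $\rr_{k+1}=\y-P_{k+1}\y$\\
\textbf{end for}\\
\bottomrule
\end{tabular}
\end{table}

The first lemma is due to Zhang. It is Theorem 2.1 of \cite{Z} for the
quadratic loss, combined with Proposition 2.1 of that paper. We need it
only in Section \ref{noise}.

\begin{lem}\label{zhang}
Let $\x$ be $K$-sparse, $\|A^*\z\|_\infty\le B_\infty$, $0<\delta<1$ and
\begin{equation}\label{k0}
k_0=\Big\lceil\frac{4K}{1-\delta}\ln\frac{40}{1-\delta}\Big\rceil .
\end{equation}
If $\delta_{k_0+K}\le\delta$, then
$$
\|\rr_{k_0}\|_2^2\le\|\z\|_2^2+\frac{10(k_0+K)B_\infty^2}{1-\delta}.
$$
\end{lem}

We also use the dual form of Hardy's inequality \cite[Chapter IX]{HLP}:
for real $\nu_1,\ldots,\nu_M$,
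\begin{equation}\label{copson}
\sum_{s=1}^M\Big(\sum_{t=s}^M\nu_t\Big)^2\le4\sum_{t=1}^Mt^2\nu_t^2 .
\end{equation}
The next variant has a much smaller weight at $t=M$. It follows by the
usual telescoping argument.

\begin{lem}\label{hardy}
Let $p_2=2$ and $p_{t+1}=(p_t+1)^2/p_t$ for $t\ge2$. Then
$p_t\ge2(t-1)$. For $M\ge2$ and real $\nu_1,\ldots,\nu_M$,
$$
\sum_{s=1}^M\Big(\sum_{t=s}^M\nu_t\Big)^2\le
2\nu_1^2+\sum_{t=2}^{M-1}(p_t+1)^2\nu_t^2+(p_M+1)\nu_M^2 .
$$
\end{lem}
\begin{proof}
The first claim follows from $p_{t+1}\ge p_t+2$. Put
$V_s=\nu_s+\cdots+\nu_M$. The inequality
$(u+v)^2\le(1+p)u^2+(1+1/p)v^2$, valid for $p>0$, gives
$V_1^2\le2\nu_1^2+p_2V_2^2$ and
$$
(p_t+1)V_t^2\le(p_t+1)^2\nu_t^2+p_{t+1}V_{t+1}^2,\qquad 2\le t<M .
$$
Add these inequalities to the identity $(p_M+1)V_M^2=(p_M+1)\nu_M^2$,
and cancel the terms $p_tV_t^2$.
\end{proof}

It is convenient to count the iterations backwards. Fix a number
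$L\le n$ of selections. For $1\le t\le L$ put
\begin{equation}\label{back}
a_t=A_{j_{L-t}},\qquad b_t=\lambda_{L-t},\qquad
\h_t=\rr_{L-t}-\rr_{L-t+1},\qquad e_t=\|\h_t\|_2^2 .
\end{equation}
Thus $a_1$ is the last column selected, and $\rr_{L-t}$ is orthogonal
to $a_s$ for all $s>t$. The vectors $\h_t=(P_{L-t+1}-P_{L-t})\y$ are
mutually orthogonal, and $e_t=\|\rr_{L-t}\|_2^2-\|\rr_{L-t+1}\|_2^2$.
Since $|\langle a_t,\h_t\rangle|=b_t$, we have
\begin{equation}\label{gain}
e_t\ge b_t^2 .
\end{equation}
We shall also use a consequence of the singular value decomposition.
If all eigenvalues of $W^*W$ are at least $\gamma$, then
\begin{equation}\label{range}
\|W^*\w\|_2^2\ge\gamma\|\w\|_2^2\quad\text{for all $\w$ in the range of }W .
\end{equation}

The usual analysis of greedy selection, as in \cite{DK,Z}, applies a
lower eigenvalue bound to one residual at a time. We apply it to a
combination of many residuals.

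\begin{lem}\label{key}
Suppose $\delta_L\le\delta<1$ and $M\le L$. Then for all
$c_1,\ldots,c_M\ge0$,
\begin{equation}\label{keyeq}
(1-\delta)\sum_{s=1}^Me_s\Big(\sum_{t=s}^Mc_t\Big)^2
\le\sum_{s=1}^M\Big(\sum_{t=s}^Mc_tb_t\Big)^2 .
\end{equation}
\end{lem}
\begin{proof}
Consider
$$
\w=\sum_{t=1}^Mc_t(\rr_{L-t}-\rr_L)=\sum_{s=1}^M\Big(\sum_{t=s}^Mc_t\Big)\h_s .
$$
This vector lies in the range of $A_{\Om_L}$, and the left side of
(\ref{keyeq}) equals $(1-\delta)\|\w\|_2^2$. For $s\le L$ we have
$\langle a_s,\rr_{L-t}-\rr_L\rangle=\langle a_s,\rr_{L-t}\rangle$.
This number vanishes if $s>t$, and its modulus is at most $b_t$
otherwise. Hence $\|A_{\Om_L}^*\w\|_2^2$ is at most the right side of
(\ref{keyeq}). Now apply (\ref{range}).
\end{proof}

\section{Growth of the Correlations}\label{growth}
Throughout this section $0<\delta<1$, the numbers $\alpha$ and $\Pi_N$
are given by (\ref{alpha}), and
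$$
g=\sqrt{1-\delta}=1-2\alpha .
$$
Note that $\delta=4\alpha(1-\alpha)$. We begin with the upper bound. It
controls the later correlation, and also the energy that the
corresponding column removes.

\begin{thm}\label{upper}
Let $k\ge0$, $N\ge1$ and $\delta_{k+N+1}\le\delta$. Then for every $\y$,
$$
\lambda_{k+N}\le\|\rr_{k+N}-\rr_{k+N+1}\|_2\le
\sqrt{\frac{1+\delta}{1-\delta}}\;\Pi_N\,\lambda_k .
$$
\end{thm}
\begin{proof}
Use (\ref{back}) with $L=k+N+1$, and put $M=N+1$. Then
$b_1=\lambda_{k+N}$ and $b_M=\lambda_k$. The first inequality is
(\ref{gain}), so it remains to bound $e_1$.

We choose weights for which all intermediate iterations cancel. Let
$U_1=2/(1+\delta)$, $U_2=1$ and
$$
U_{t+1}=\frac{p_t+2\alpha}{p_t+1}\,U_t,\qquad2\le t<M .
$$
Then $U_s=c_s+\cdots+c_M$ for the positive weights
$$
c_1=\frac{1-\delta}{1+\delta},\qquad
c_t=\frac{gU_t}{p_t+1}\quad(2\le t<M),\qquad c_M=U_M .
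$$
Lemma \ref{key}, followed by Lemma \ref{hardy} with $\nu_t=c_tb_t$, gives
$$
g^2\sum_{t=1}^MU_t^2e_t\le
2c_1^2b_1^2+g^2\sum_{t=2}^{M-1}U_t^2b_t^2+(p_M+1)U_M^2b_M^2 .
$$
By (\ref{gain}) we may replace $e_t$ by $b_t^2$ on the left for
$t\ge2$, and $b_1^2$ by $e_1$ on the right. Since
$g^2U_1^2-2c_1^2=2(1-\delta)/(1+\delta)$, this leaves
\begin{equation}\label{ends}
\frac{2(1-\delta)}{1+\delta}\,e_1\le(p_M+\delta)U_M^2b_M^2 .
\end{equation}
The recursions for $p_t$ and $U_t$ show that
$p_{t+1}U_{t+1}^2=(1+2\alpha/p_t)^2p_tU_t^2$, and $p_2U_2^2=2$. Also
$1+\delta/p_M\le(1+2\alpha/p_M)^2$, because $\delta\le4\alpha$. Therefore
$$
(p_M+\delta)U_M^2\le2\prod_{t=2}^M\Big(1+\frac{2\alpha}{p_t}\Big)^2\le2\Pi_N^2 ,
$$
where the last step uses $p_t\ge2(t-1)$. Inserting this in
(\ref{ends}) completes the proof.
\end{proof}

The next theorem shows that the whole product $\Pi_N$ is needed. The
matrix is a weighted form of $I-\alpha C$, where $C$ averages the
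preceding coordinates. The classical fact behind it is that the
Ces\`aro operator on $l_2$ has norm $2$ \cite{BHS}.

\begin{thm}\label{lower}
Let $k\ge0$, $N\ge1$, $S\ge1$ be integers and let $0<\beta<1$. There
are a matrix $A$ with unit columns, $m<n$ and $\delta_S\le\delta$, and
a vector $\y$, such that
$$
\lambda_k=1,\qquad\lambda_{k+N}\ge\beta\,\Pi_N .
$$
No tie occurs in the first $k+N+1$ selections.
\end{thm}
\begin{proof}
We first construct a square matrix for $k=0$. Put $M=N+1$ and let
$q_1,\ldots,q_M$ be the standard basis of $\R^M$. Define $D_M=1$,
$D_t=(1-\alpha^2/t^2)D_{t+1}$ for $1\le t<M$, and
\begin{equation}\label{example}
A_t=\sqrt{D_t}\,q_t-\sum_{u=t+1}^M\frac{\alpha\sqrt{D_u}}{u-1}\,q_u,
\qquad1\le t\le M .
\end{equation}
Since $\alpha^2D_u/(u-1)^2=D_u-D_{u-1}$, these are unit vectors. For
$s<t$ the same identity gives
$$
\langle A_s,A_t\rangle=-\varepsilon_t,\qquad\text{where}\quad
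1+\varepsilon_t=D_t\Big(1+\frac{\alpha}{t-1}\Big).
$$
We have $\varepsilon_M>0$ and
$$
1+\varepsilon_t=(1+\varepsilon_{t+1})\Big(1+\frac{\alpha(1-\alpha)}{t(t-1)}\Big),
\qquad2\le t<M .
$$
Hence $0<\varepsilon_t\le\alpha/(t-1)$. In particular the symmetric
matrix $H=I-A^*A$ has nonnegative entries.

Next we prove $\|H\|\le\delta$. Define a positive vector $\phi$ by
$\phi_1=1$ and $\phi_{t+1}=(1-\frac1{2t})\phi_t$. By induction,
$\phi_1+\cdots+\phi_t=2t\phi_{t+1}$. Thus
$(A\phi)_u=g\sqrt{D_u}\,\phi_u$ for $u\ge2$, while
$(A\phi)_1=\sqrt{D_1}\,\phi_1\ge g\sqrt{D_1}\,\phi_1$. The first
coordinate of every column is nonnegative, so
$$
(A^*A\phi)_t\ge gX_t,\qquad\text{where}\quad
X_t=D_t\phi_t-\sum_{u=t+1}^M\frac{\alpha D_u\phi_u}{u-1}.
$$
Here $X_M=\phi_M\ge g\phi_M$, and for $t<M$,
\begin{align*}
X_t-X_{t+1}&=D_t\phi_t-D_{t+1}\Big(1+\frac\alpha t\Big)\phi_{t+1}\\
&=(1+\varepsilon_{t+1})\Big[\Big(1-\frac\alpha t\Big)-\Big(1-\frac1{2t}\Big)\Big]\phi_t
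\ \ge\ \frac{g\phi_t}{2t}=g(\phi_t-\phi_{t+1}).
\end{align*}
It follows that $X_t\ge g\phi_t$ for all $t$. Therefore
$A^*A\phi\ge(1-\delta)\phi$, that is, $H\phi\le\delta\phi$ entrywise. A
nonnegative matrix with this property has spectral radius at most
$\delta$. As $H$ is symmetric, $\|H\|\le\delta$.

Now we run OMP. Choose $\beta=\beta_1<\cdots<\beta_M=1$, and let $\y$
solve $\langle A_t,\y\rangle=\beta_t$ for all $t$. We claim that the
columns are selected in the order $A_M,\ldots,A_1$. Put
$$
\tau_t=\sum_{u=t+1}^M\frac{\alpha\sqrt{D_u}\,y_u}{u-1},
$$
so that $\tau_M=0$. Suppose that $A_M,\ldots,A_{t+1}$ have been selected
and that $\tau_t\ge0$. These columns span the same space as
$q_M,\ldots,q_{t+1}$, so the residual is $\sum_{u\le t}y_uq_u$. Its
inner product with $A_s$ equals $\beta_s+\tau_t$ for every $s\le t$.
Hence $A_t$ is the unique next choice, and
$$
b_t=\lambda_{M-t}=\beta_t+\tau_t=\sqrt{D_t}\,y_t .
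$$
If $t\ge2$, then $\tau_{t-1}=\tau_t+\alpha b_t/(t-1)\ge0$. This proves
the claim.

These recursions express each $b_t$ as a linear form in
$\beta_1,\ldots,\beta_M$ with nonnegative coefficients. If every
$\beta_t$ is replaced by $1$, they reduce to
$b_{t-1}=(1+\frac{\alpha}{t-1})b_t$. Consequently
\begin{equation}\label{profile}
\beta\prod_{s=t}^{M-1}\Big(1+\frac\alpha s\Big)\le b_t\le
\prod_{s=t}^{M-1}\Big(1+\frac\alpha s\Big).
\end{equation}
In particular $\lambda_0=1$ and $\lambda_N=b_1\ge\beta\Pi_N$.

For general $k$, use the block diagonal matrix $I_k\oplus A\oplus A'$
and the data $(\y',\y,0)$. Here $\y'\in\R^k$ has distinct entries
larger than $1$, and $A'$ has unit columns, more columns than rows, and
$\delta_S\le\delta$. Such an $A'$ exists by Lemma \ref{riprandom}
below, applied with $n=2m$ and $m$ large. The algorithm selects the $k$
columns of the first block and then proceeds as above.
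\end{proof}

Theorems \ref{upper} and \ref{lower} prove (\ref{mainresult}). The same
method answers the corresponding question for the $l_2$ norm: how much
of the progress made in $M$ iterations can be delayed to the last $p$ of
them? Put $R_t=e_1+\cdots+e_t$. Lemma \ref{key} with a single nonzero
weight gives the familiar one-step estimate $e_t\ge(1-\delta)R_t/t$,
compare \cite{DK}. This leads to a fraction of order
$(p/M)^{1-\delta}$, and it would give the exponent $\delta/2>\alpha$ in
Theorem \ref{upper}. In fact $1-\delta$ can be replaced by its square
root.

\begin{thm}\label{energy}
Let $1\le p<M\le L$ and $\delta_L\le\delta$. Then for every $\y$,
$$
\|\rr_{L-p}\|_2^2-\|\rr_L\|_2^2\le
4\Big(\frac{p+1}{M+1}\Big)^{\sqrt{1-\delta}}
\big(\|\rr_{L-M}\|_2^2-\|\rr_L\|_2^2\big).
$$
The exponent $\sqrt{1-\delta}$ cannot be increased.
\end{thm}
\begin{proof}
The two differences of squared norms are $R_p$ and $R_M$. For
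$p<t\le M+1$ put
$$
\theta_t=\frac g2\sum_{u=t}^M\frac1u,\qquad U_t=\sinh\theta_t .
$$
Let $c_t=U_t-U_{t+1}$ for $p<t\le M$, and $c_t=0$ for $t\le p$. For
$t>p$ the mean value theorem gives $c_t\le\frac{g}{2t}\cosh\theta_t$,
so $4t^2c_t^2\le g^2(1+U_t^2)$. By Lemma \ref{key}, (\ref{copson}) and
(\ref{gain}),
$$
U_{p+1}^2R_p+\sum_{t=p+1}^MU_t^2e_t\le\sum_{t=p+1}^M(1+U_t^2)e_t .
$$
This says that $R_p\cosh^2\theta_{p+1}\le R_M$. The inequality of the
theorem follows from $\cosh^2\theta\ge e^{2\theta}/4$ and
$2\theta_{p+1}\ge g\ln\frac{M+1}{p+1}$.

For sharpness take $L=M$ and the matrix (\ref{example}). There
$e_t=y_t^2=b_t^2/D_t$, and $1\ge D_t\ge1-\alpha^2\pi^2/6\ge1/2$. By
(\ref{profile}), $\beta(M/t)^\alpha\le b_t\le(eM/t)^\alpha$. Hence
$R_p\ge\beta^2p(M/p)^{2\alpha}$ and $R_M\le2eM/g$, which gives
$R_p/R_M\ge\frac{\beta^2g}{2e}(p/M)^g$.
\end{proof}

\begin{rem}
The upper bounds use only the left half of (\ref{RIP}), and they use
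the selection rule only through (\ref{gain}). They therefore hold also
for forward stepwise regression, which selects the column that reduces
the residual most. In the example all unselected columns have the same
projection onto the span of the selected ones. So forward regression
follows the same path, and the lower bounds hold for it too.
\end{rem}

\begin{rem}\label{coh}
Small coherence does not prevent power growth. In (\ref{example}) fix
$1\le d<M$, replace the entries $H_{st}$ with $s,t\le d$ by zero, and
take a matrix with the new Gram matrix $I-H$. We still have
$H\phi\le\delta\phi$, so $\|H\|\le\delta$, and now $\mu(A)\le\alpha/d$.
The residual correlations depend only on $A^*\y$ and on the rows of the
Gram matrix that belong to selected columns. So, if $A^*\y$ is kept
fixed, $\lambda_0,\ldots,\lambda_{M-d}$ are unchanged, and
$\lambda_{M-d}\ge\beta(M/d)^\alpha\lambda_0$. For
$d=\lceil\sqrt M\,\rceil$ the coherence is below $1/\sqrt M$ and the
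growth has order $M^{\alpha/2}$.
\end{rem}

\section{Random Matrices}\label{random}
In this section $n\ge9$, and the columns of $A$ are independent random
unit vectors with
\begin{equation}\label{subg}
\E\exp\langle A_j,\vv\rangle\le\exp\Big(\frac{\|\vv\|_2^2}{2m}\Big)
\quad\text{for all }\vv\in\R^m .
\end{equation}
This holds for Gaussian matrices with normalized columns, and for
matrices with independent symmetric entries $\pm1/\sqrt m$. Fix an
integer $M\le n$ such that
\begin{equation}\label{kappa}
\kappa=\sqrt{\frac{M\ln n}{m}}\le\frac1{36}.
\end{equation}
We show that these matrices allow almost no growth. By Remark
\ref{coh}, this cannot be deduced from the size of $\delta_M$ and
$\mu(A)$ alone.

The first lemma is standard, see \cite{BDDW}. We include a proof under
assumption (\ref{subg}).

\begin{lem}\label{riprandom}
With probability at least $1-3n^{-3}$, we have
$\delta_s\le18\sqrt{s\ln n/m}$ for all $s\le M$. In particular
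$\delta_M\le1/2$.
\end{lem}
\begin{proof}
Fix $s$ distinct columns $a_1,\ldots,a_s$, a unit vector $\vv\in\R^s$
and $0<\varepsilon\le1$. Put $\w_t=\sum_{u\le t}v_ua_u$ and
$Z_t=\|\w_t\|_2^2-\sum_{u\le t}v_u^2$. Then
$Z_t-Z_{t-1}=2v_t\langle a_t,\w_{t-1}\rangle$. Stop this process when
$|Z_t|$ first exceeds $\varepsilon$, and let $Z$ be its final value.
Before stopping we have $\|\w_t\|_2^2\le2$, so (\ref{subg}) gives
$\E e^{\theta Z}\le e^{4\theta^2/m}$ for all real $\theta$. Hence
$$
\mathbb P(|Z_s|>\varepsilon)\le\mathbb P(|Z|>\varepsilon)\le2e^{-m\varepsilon^2/16}.
$$
The unit sphere of $\R^s$ has a $1/4$-net with at most $9^s$ points.
The norm of a symmetric matrix is at most twice the largest modulus of
its quadratic form on this net. Thus
$\mathbb P(\delta_s>2\varepsilon)\le2(9n)^se^{-m\varepsilon^2/16}$. For
$\varepsilon=9\sqrt{s\ln n/m}$ this is at most $2n^{-3s}$. Now sum over $s$.
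\end{proof}

We shall split the iterations into dyadic scales. Let $a_1,\ldots,a_L$
be an ordered list of distinct columns. For each $i\ge0$ with $2^i<L$, put
$$
J_i=\{t\le L:\ 2^{i-1}<t\le2^{i+1}\},\qquad F_i=\{t\le L:\ t>2^{i+1}\}.
$$
Write $a_J$ for the matrix with columns $a_t$, $t\in J$. Let
$\eta_i=\|a_{F_i}^*a_{J_i}\|$, with $\eta_i=0$ if $F_i$ is empty. The
RIP bounds each $\eta_i$ by a multiple of $\kappa$. For random matrices
a bound of the same order holds for all scales together.

\begin{lem}\label{scales}
With probability at least $1-1/n$, the conclusion of Lemma
\ref{riprandom} holds, and every ordered list of $L\le M$ distinct
columns satisfies
$$
\sum_i\eta_i^2\le384\kappa^2 .
$$
\end{lem}
\begin{proof}
Let $Y$ be a fixed matrix with $d$ columns and $\|Y\|^2\le2$, and let
$\zeta$ be an independent standard Gaussian vector in $\R^d$. By
(\ref{subg}),
\begin{equation}\label{mgf}
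\E\,e^{m\|Y^*A_j\|_2^2/8}=\E\,e^{\frac{\sqrt m}2\langle A_j,Y\zeta\rangle}
\le\E\,e^{\|Y\zeta\|_2^2/8}\le2^{d/2}.
\end{equation}

Fix $L$, an ordered list of $L$ distinct indices, and a parity. Consider
only those $i$ that have this parity. The corresponding sets $J_i$ are
disjoint. For each of them take a $1/2$-net of the unit sphere of
$\R^{J_i}$ with at most $5^{|J_i|}$ points, and fix a point $\vv_i$ of
this net. Let $Y_t$ be the matrix whose columns are the vectors
$a_{J_i}\vv_i$ with $2^{i+1}<t$. Then
\begin{equation}\label{swap}
\sum_i\|a_{F_i}^*a_{J_i}\vv_i\|_2^2=\sum_{t=1}^L\|Y_t^*a_t\|_2^2 .
\end{equation}
The matrix $Y_t$ depends only on $a_1,\ldots,a_{t-1}$ and has at most
$\log_2n$ columns. Put $\widetilde Y_t=Y_t$ if $\|Y_t\|^2\le2$, and
$\widetilde Y_t=0$ otherwise. Applying (\ref{mgf}) conditionally for
$t=L,\ldots,1$, and then Markov's inequality, we get
$$
\mathbb P\Big(\sum_{t=1}^L\|\widetilde Y_t^*a_t\|_2^2>48\kappa^2\Big)\le n^{L/2-6M}.
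$$
There are at most $2M(5n)^M$ choices of the length, the list, the parity
and the net points. So, outside an event of probability at most
$n^{-2}$, this sum is at most $48\kappa^2$ for all choices.

If $\delta_M\le1/2$, then $\widetilde Y_t=Y_t$ for all choices, since
the $\vv_i$ are unit vectors with disjoint supports. Choose each $\vv_i$
in its net so that $\|a_{F_i}^*a_{J_i}\vv_i\|_2\ge\eta_i/2$. By
(\ref{swap}), each parity then contributes at most $192\kappa^2$ to
$\sum_i\eta_i^2$. Finally, $3n^{-3}+n^{-2}\le1/n$.
\end{proof}

\begin{thm}\label{thmrandom}
Assume (\ref{subg}) and (\ref{kappa}). With probability at least
$1-1/n$, we have $\delta_M\le1/2$ and
$$
\lambda_l\le e^{C\kappa}\lambda_k\qquad
\text{for all }\y\in\R^m\text{ and all }0\le k<l<M .
$$
Here $C$ is an absolute constant.
\end{thm}
\begin{proof}
Assume the event of Lemma \ref{scales}. Fix $\y$ and $l$, and use
(\ref{back}) with $L=l+1$. Put
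$$
\ell_i=\min\{b_t:\ t\le\min(2^i,L)\},\qquad
\xi_i=\delta_{|J_i|}+2\eta_i^2 .
$$
We shall prove that
\begin{equation}\label{step}
\ell_i^2\le(1+6\xi_i)\ell_{i+1}^2\qquad\text{whenever }2^i<L .
\end{equation}

Fix such an $i$, and write $J=J_i$, $F=F_i$. Let $Q$ be the orthogonal
projection onto the orthogonal complement of the range of $a_F$, and let
$\gamma$ be the least eigenvalue of $a_J^*Qa_J$. For a unit vector $\vv$
we have $Qa_J\vv=a_J\vv+a_F\vv'$ for some $\vv'$, so $\gamma\ge1/2$ by
the RIP. By (\ref{range}),
$\|(I-Q)a_J\vv\|_2^2\le2\|a_F^*a_J\vv\|_2^2\le2\eta_i^2$, so also
$\gamma\ge1-\xi_i$. Together these give $1/\gamma\le1+2\xi_i$.

If $\ell_{i+1}=\ell_i$, there is nothing to prove. Otherwise
$\ell_{i+1}=b_u$ for some $u\in J$ with $u>2^i$. Put
$$
T=\{t\in J:t\le u\},\qquad T'=\{t\in J:t\le2^i\},\qquad t_0=\min J ,
$$
and note that $|T|\le3|T'|$. Consider
$$
\w=\sum_{t\in T}\h_t=\rr_{L-u}-\rr_{L-t_0+1}.
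$$
This vector lies in the range of $a_{J\cup F}$ and is orthogonal to
$a_t$ for all $t>u$. Hence $\w=Q\w$ lies in the range of $Qa_J$. For
$t\in T$ we have
$|\langle a_t,\w\rangle|=|\langle a_t,\rr_{L-u}\rangle|\le b_u$. So
(\ref{range}) gives
$$
\|\w\|_2^2\le\gamma^{-1}\|a_J^*\w\|_2^2\le(1+2\xi_i)|T|\ell_{i+1}^2 .
$$
On the other hand, by (\ref{gain}),
$$
\|\w\|_2^2\ge\sum_{t\in T}b_t^2\ge|T|\ell_{i+1}^2+|T'|(\ell_i^2-\ell_{i+1}^2).
$$
Comparing the two estimates proves (\ref{step}).

Now $\ell_0=\lambda_l$, and $\ell_i=\min_{k\le l}\lambda_k$ as soon as
$2^i\ge L$. Multiplying the inequalities (\ref{step}) gives
$\lambda_l\le\exp(3\sum_i\xi_i)\lambda_k$ for every $k<l$. By Lemmas
\ref{riprandom} and \ref{scales},
$$
\sum_i\xi_i\le18\sqrt{\frac{\ln n}{m}}\sum_{2^i<L}2^{(i+1)/2}+768\kappa^2
\le87\kappa+22\kappa .
$$
Thus $C=327$ is admissible.
\end{proof}

\section{$l_\infty$ Bounded Noise}\label{noise}
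We return to the model (\ref{model}), with $K\ge1$ and
$\|A^*\z\|_\infty\le B_\infty$. The true signal leaves a residual whose
correlations are at most $B_\infty$. We ask how close OMP comes to this
level when it is stopped by rule (1) after $N$ iterations. In the $l_2$
norm it comes within a constant factor \cite{Z}. In the norm
$\|A^*\cdot\|_\infty$, the results of \cite{Z} and (\ref{old}) give a
factor of order $\sqrt N$. The true order is $N^\alpha$.

\begin{thm}\label{lebesgue}
Let $\x$ be $K$-sparse and $\|A^*\z\|_\infty\le B_\infty$. Let
$0<\delta<1$, let $k_0$ be given by (\ref{k0}), and let $N\ge2k_0$. If
$\delta_{N+K}\le\delta$, then
$$
\|A^*\rr_N\|_\infty\le\frac{10}{1-\delta}\,N^{\alpha}B_\infty .
$$
For all such $\delta$, $K$ and $N$, there is an instance of these
hypotheses with $B_\infty=1$ and
$\|A^*\rr_N\|_\infty\ge\frac12N^\alpha$. In this instance the nonzero
entries of $\x$ may be arbitrarily large.
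\end{thm}
\begin{proof}
We first find an iteration at which the correlations are small. We can
write $\rr_{2k_0}=\z-A\vv$, where $\vv$ is $(2k_0+K)$-sparse. Hence
\begin{align*}
\|\rr_{2k_0}\|_2^2&\ge\|\z\|_2^2-2B_\infty\sqrt{2k_0+K}\,\|\vv\|_2+(1-\delta)\|\vv\|_2^2\\
&\ge\|\z\|_2^2-\frac{(2k_0+K)B_\infty^2}{1-\delta}.
\end{align*}
By (\ref{gain}), Lemma \ref{zhang} and $k_0\ge11K$,
$$
\sum_{k=k_0}^{2k_0-1}\lambda_k^2\le\|\rr_{k_0}\|_2^2-\|\rr_{2k_0}\|_2^2
\le\frac{13k_0B_\infty^2}{1-\delta}.
$$
Therefore
\begin{equation}\label{once}
\lambda_k\le\frac{4B_\infty}{\sqrt{1-\delta}}\quad\text{for some }k<2k_0 .
\end{equation}
Apply Theorem \ref{upper} from this $k$ to $N$. Since
$\Pi_{N-k}\le\sqrt e\,N^\alpha$ and $4\sqrt{2e}<10$, the upper bound
follows.

For the lower bound, use Theorem \ref{lower} with $k=K$, $S=N+K$,
$\beta=1/\sqrt2$, and $N-K$ in place of $N$. Split the data
$(\y',\y,0)$ in its proof into the signal $\x=(\y',0,0)$ and the noise
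$\z=(0,\y,0)$. Then $\|A^*\z\|_\infty=1$ and
$\lambda_N\ge\beta\Pi_{N-K}\ge\beta(N/2)^\alpha\ge\frac12N^\alpha$.
\end{proof}

For random matrices the power of $N$ disappears.

\begin{thm}\label{lebrandom}
Let $A$ and $M$ be as in Section \ref{random}. With probability at least
$1-1/n$, the following holds for every $K\ge1$, every $K$-sparse $\x$
and every $\z$:
$$
\|A^*\rr_N\|_\infty\le6e^{C\kappa}\|A^*\z\|_\infty
\qquad\text{for all }72K\le N\le M-K .
$$
\end{thm}
\begin{proof}
Assume the event of Theorem \ref{thmrandom} and take $\delta=1/2$. Then
$k_0\le36K$, so (\ref{once}) gives an index $k<N$ with
$\lambda_k\le6\|A^*\z\|_\infty$. Theorem \ref{thmrandom} gives
$\lambda_N\le e^{C\kappa}\lambda_k$.
\end{proof}

Finally, let $\z\sim N(0,\sigma^2I)$ be independent of $A$. A union
bound gives $\|A^*\z\|_\infty\le2\sigma\sqrt{\ln n}$ with probability at
least $1-1/n$. So the upper bounds of Theorems \ref{lebesgue} and
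\ref{lebrandom} hold for Gaussian noise at this level. Our lower bound
uses a specially chosen noise vector, and we do not know whether the
factor $N^\alpha$ can occur for Gaussian noise.

\end{document}
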